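# Exact Conditions for Memory-One Cooperation Enforcement in Repeated Public Goods Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A player in a repeated social dilemma enforces cooperation if no opponent, even with the help of colluders, can earn the payoff of mutual cooperation unless the whole group cooperates. Li and Hao (2019) gave sufficient conditions for this in the undiscounted $n$-player public goods game with multiplication factor $r>n/2$. Their strategies respond to the player's own last action and the last number of cooperators. Here we give necessary and sufficient conditions for such strategies, for every $n\ge3$, every discount factor $\delta\in(0,1]$ and arbitrary opponents. We also find the sharp form of each of Li and Hao's inequalities. Without discounting and with $r>n/2$, their conditions miss a set of positive volume, and any exact description by polynomial inequalities in the strategy alone has total degree at least $(n-2)!$. Our criterion can nevertheless be checked in polynomial time. Finally, we pass below $r=n/2$: an alliance of $m<n$ independently acting players can enforce cooperation exactly when $r>n/(1+\delta m)$, and we give sufficient constraints that each member can verify alone.

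## Introduction

Agents who share a resource do best when all of them contribute, yet each is tempted to live on the contributions of the rest (Hardin 1968). Repeated interaction lets an agent answer free riding. In a group, however, her opponents can coordinate, and some may accept a loss so that another can gain. It is therefore important to know what one agent can guarantee against every behavior of the others.

The repeated public goods game (PGG) is the standard model for this question. In each stage, the contributions of $n$ players are multiplied by $r\in(1,n)$ and shared equally. For two players, following Press and Dyson (2012), Akin (2016) characterized the memory-one strategies against which only cooperation earns the cooperative payoff. Hilbe, Traulsen and Sigmund (2015) treated the discounted two-player game. In larger groups, zero-determinant strategies and their alliances impose linear equations on payoffs (Hilbe et al. 2014; Govaert and Cao 2019; Tan et al. 2021). Other work finds strategies that resist invasion by mutants (Stewart and Plotkin 2016), or that use a memory of $2n-1$ stages to avoid being outscored (Murase and Baek 2021).

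The closest work is that of Li and Hao (2019), who carried Akin's property over to $n$ players under the name *cooperation enforcing*. Their main theorem gives a list of sufficient inequalities for the undiscounted game with $r>n/2$. It does not say which strategies outside the list enforce cooperation, and we know of no later answer for $n\ge3$.

In this work, we answer that question for their class of memory-one strategies. Once the focal player starts to punish, the opponents must pay to bring her back to a state in which she can be exploited. They do not see her current move, so this *recovery cost* is a concave function of her probability of defecting. Li and Hao's argument amounts to bounding it by a linear function. The dynamic programming that we use is classical (Bertsekas and Tsitsiklis 1991; Puterman 1994). Our contribution is the description of the enforcing strategies that comes out of it.

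There are four results. First, enforcement is equivalent to one threshold on the probability of forgiving a lone defector, with or without discounting (Theorem 1). For three undiscounted players the criterion has a closed form. Second, each inequality of Li and Hao is replaced by an explicit necessary inequality that cannot be tightened (Theorem 2). Third, in the undiscounted game, no polynomial inequalities of total degree below $(n-2)!$ describe the enforcing strategies exactly (Theorem 3). Fourth, the sufficient conditions extend to alliances, throughout the range of $r$ in which an alliance of the given size can succeed (Theorem 4).

## Repeated Multiplayer Games

There are $n\ge3$ players. In each stage they simultaneously cooperate ($c$) or defect ($d$), and then all observe the outcome $\boldsymbol o\in\{c,d\}^n$. Let $1<r<n$, and put
$$\rho=r/n,\qquad g=1-\rho,\qquad b=2\rho-1,\qquad R=r-1 .$$
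A player with $k$ cooperating opponents receives $R_{c,k}=\rho(k+1)-1$ if she cooperates and $R_{d,k}=\rho k$ if she defects. Mutual cooperation $c^n$ pays $R$, and a lone defector gets $R+g$. If $\boldsymbol o$ has $\#_d(\boldsymbol o)$ defectors, the payoff of player $j$ falls short of $R$ by
$$L_j(\boldsymbol o)=\rho\,\#_d(\boldsymbol o)-\mathbf 1[\,j\text{ defects in }\boldsymbol o\,].$$

Let $\delta\in(0,1]$, and let $\boldsymbol v(t)$ be the distribution of the outcome $\boldsymbol o(t)$ of stage $t$. A *limit distribution* $\boldsymbol v$ is a limit point, as $T\to\infty$, of
$$\frac{\sum_{t\le T}\delta^{t-1}\boldsymbol v(t)}{\sum_{t\le T}\delta^{t-1}} .$$
The payoff $\pi_j$ is the mean of $j$'s stage payoff under $\boldsymbol v$. The case $\delta=1$ is the model of Li and Hao.

**Definition 1.** A *memory-one strategy* consists of a first move and a vector $\boldsymbol p=(p_{c,k},p_{d,k})_{0\le k\le n-1}$. Here $p_{a,k}$ is the probability of cooperating after a stage in which the player chose $a$ and $k$ opponents cooperated.

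It is convenient to count defectors. A stage is in *state* $c_\ell$ or $d_\ell$ if the focal player cooperates or defects, respectively, while $\ell$ opponents defect. Write
$$\alpha_\ell=1-p_{c,n-1-\ell},\qquad \beta_\ell=p_{d,n-1-\ell},\qquad \gamma_\ell=1-\beta_\ell .$$
Thus she defects with probability $\alpha_\ell$ after $c_\ell$ and with probability $\gamma_\ell$ after $d_\ell$.

The opponents may use the whole history and may correlate their moves. The only restriction is that they cannot see the focal player's current random choice.

The following lemma is the telescoping argument behind Akin's lemma, applied to an arbitrary function of the outcome. Ueda (2026) gives a finite-horizon bound of the same kind for zero-determinant strategies.

**Lemma 1.** *Let $h:\{c,d\}^n\to[0,\infty)$ and $\varepsilon>0$. Suppose that, after every history ending in $\boldsymbol o(t)=\boldsymbol o$,*
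$$L_j(\boldsymbol o)+\delta\,\mathbb E[h(\boldsymbol o(t+1))\mid\text{history}]-h(\boldsymbol o)\ \ge\ \varepsilon\,\mathbf 1[\boldsymbol o\ne c^n]. \tag{1}$$
*Then for every $T$,*
$$\sum_{t\le T}\delta^{t-1}\mathbb E L_j(\boldsymbol o(t))\ \ge\ \varepsilon\sum_{t\le T}\delta^{t-1}\mathbb P\{\boldsymbol o(t)\ne c^n\}-\delta^T\max h . \tag{2}$$
*In particular, $R-\pi_j\ge\varepsilon(1-v_{c^n})$ for every limit distribution.*

*Proof.* Take expectations in (1), multiply by $\delta^{t-1}$ and sum. The terms in $h$ add up to $\delta^T\mathbb Eh(\boldsymbol o(T+1))-\mathbb Eh(\boldsymbol o(1))\le\delta^T\max h$, which gives (2). The last claim follows because $\delta^T/\sum_{t\le T}\delta^{t-1}\to0$. ∎

## Characterization of Cooperation Enforcing Strategies

We state Li and Hao's definition for a group of any size. Their notion is the case $m=1$.

**Definition 2 (Cooperation Enforcement).** Let $1\le m\le n-1$ players use memory-one strategies and randomize independently. Call the remaining players opponents. The alliance, or for $m=1$ its strategy, is *cooperation enforcing* if:

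(a) each member cooperates in the first stage;

(b) each member has $p_{c,n-1}=1$;

(c) for every behavior of the opponents and every limit distribution, either all players obtain $R$ or every opponent obtains less than $R$.

Since $\sum_jL_j(\boldsymbol o)=(r-1)\#_d(\boldsymbol o)$, all players obtain $R$ exactly when $v_{c^n}=1$. Hence (c) says that $\pi_j\ge R$ for an opponent $j$ implies $v_{c^n}=1$. The usual trigger-strategy calculation gives a first necessary condition.

**Proposition 1.** *A cooperation enforcing alliance of size $m$ exists only if $\delta m\rho>g$, that is, $r>n/(1+\delta m)$.*

*Proof.* Let opponent $j$ always defect and let any other opponents always cooperate. Then $v_{c^n}=0$. The shortfall of $j$ is $-g$ in the first stage and at most $m\rho-g$ afterwards. So $R-\pi_j\le\delta m\rho-g$, and (c) requires this to be positive. ∎

The proof does not use the memory of the members, so longer memory cannot lower this threshold.

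For the rest of this section there is one focal player. Unless stated otherwise, $r>n/(1+\delta)$, so that $b>0$ and $\rho>g/\delta$. Give the states $c_\ell$ and $d_\ell$ the *stage costs* $A_\ell$ and $B_\ell$, where
$$A_0=0,\qquad A_\ell=\rho\ell-1\quad(\ell\ge1),\qquad B_\ell=A_\ell+\rho .$$
The shortfall of each opponent is at least the stage cost, with equality if he defects or if $\ell=0$. We have $A_1=-g$ and $A_2=B_1=b$. Every state other than $c_0$ and $c_1$ costs at least $b$.

In this notation, Theorem 1 of Li and Hao (2019) says that for $\delta=1$ a strategy with (a) and (b) is cooperation enforcing if
$$\alpha_1>0\qquad\text{and}\qquad g\beta_\ell<\alpha_1B_\ell\quad(0\le\ell\le n-1). \tag{3}$$

To obtain an exact condition, we measure what the opponents must pay to return to $c_0$ or $c_1$.

**Definition 3 (Recovery Costs).** For $x=(C_\ell,D_\ell)_{0\le\ell\le n-1}\in[0,\infty]^{2n}$ and $y\in[0,1]$, let
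$$V_x(y)=\min_{0\le \ell\le n-1}\{(1-y)C_\ell+yD_\ell\},$$
with $0\cdot\infty=0$. We call the $\ell$-th term *line* $\ell$. Let $F(x)=(C'_\ell,D'_\ell)_\ell$ be given by
$$C'_0=C'_1=0,\qquad C'_\ell=A_\ell+\delta V_x(\alpha_\ell)\ \ (\ell\ge2),\qquad D'_\ell=B_\ell+\delta V_x(\gamma_\ell)\ \ (\ell\ge0).$$
A *subsolution* is a finite vector $x$ with $0\le x\le F(x)$. The *recovery costs* are $x^*=(C^*_\ell,D^*_\ell)_\ell=\lim_{t\to\infty}F^t(0)$.

The map $F$ is monotone and $F(0)\ge0$. The iterates $F^t(0)$ therefore increase, and each is a subsolution. Finite minima and nonnegative linear combinations commute with increasing limits, so $x^*=F(x^*)$. Since $F$ does not involve $\alpha_1$, neither does $x^*$.

**Lemma 2.** *Let $\boldsymbol p$ satisfy (a) and (b).*

*(i) If a subsolution $x$ has $\delta V_x(\alpha_1)>g$, then one pair $h,\varepsilon$ satisfies (1) for all opponents and all their behaviors. Hence $\boldsymbol p$ is cooperation enforcing.*

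*(ii) If a fixed point $x\in[0,\infty]^{2n}$ of $F$ has $\delta V_x(\alpha_1)\le g$, then $\boldsymbol p$ is not cooperation enforcing.*

*Proof.* (i) Choose $\theta\in(0,1)$ with $\theta\delta V_x(\alpha_1)>g$. Let $h=\theta C_\ell$ in state $c_\ell$ and $h=\theta D_\ell$ in state $d_\ell$. Suppose that the focal player is about to defect with probability $y$. Given the history, her move is independent of the opponents' moves. The expected next value of $h$ is thus $\theta$ times an average of the lines at $y$, and is at least $\theta V_x(y)$.

The left side of (1) is consequently nonnegative at $c_0$, and at least $\theta\delta V_x(\alpha_1)-g$ at $c_1$. At any other state, with stage cost $L\ge b$, the inequality $x\le F(x)$ makes it at least $L-\theta L$. So (1) holds with
$$\varepsilon=\min\{\theta\delta V_x(\alpha_1)-g,\ (1-\theta)b\},$$
and Lemma 1 gives (c).

(ii) Order the opponents, with $j$ first. To *play $\ell$* means that the first $\ell$ opponents defect and the others cooperate. The shortfall of $j$ then equals the stage cost. Let the opponents play $1$ in the first stage. Later, when the focal player is about to defect with probability $y$, let them play a minimizer in $V_x(y)$. When $y=0$ they choose the minimizer $\ell=1$.

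Let $h=C_\ell$ at $c_\ell$ and $h=D_\ell$ at $d_\ell$. A state with stage cost $L$ and next defection probability $y$ satisfies
$$L+\delta V_x(y)\le h .$$
At $c_0$ both sides vanish, at $c_1$ this is the hypothesis, and elsewhere it is the fixed point equation. Moreover, $V_x(y)$ is exactly the expected next value of $h$. The first state is $c_1$, where $h=0$, so by induction $h$ is finite at every state that occurs with positive probability.

Telescoping gives $\sum_{t\le T}\delta^{t-1}\mathbb EL_j(\boldsymbol o(t))\le0$ for all $T$, so $\pi_j\ge R$. But the first outcome is not $c^n$, and $c^n$ never occurs twice in a row. Hence $v_{c^n}<1$, and (c) fails. ∎

These lemmas yield the characterization.

**Theorem 1.** *Let $n\ge3$, $1<r<n$ and $\delta\in(0,1]$. A memory-one strategy $\boldsymbol p$ is cooperation enforcing if and only if $r>n/(1+\delta)$, it cooperates in the first stage, and*
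$$\left\{\begin{aligned}
&p_{c,n-1}=1,\\
&\delta\,(1-p_{c,n-2})\min\{D^*_0,D^*_1\}>g,\\
&\delta\,\big[p_{c,n-2}\,C^*_2+(1-p_{c,n-2})D^*_2\big]>g .
\end{aligned}\right. \tag{4}$$
*When $r>n/(1+\delta)$, the last two constraints hold if and only if some subsolution $x$ has $\delta V_x(\alpha_1)>g$.*

*Proof.* The bound on $r$ is necessary by Proposition 1, and (a) and (b) are part of the definition. Assume all three.

If $\boldsymbol p$ is cooperation enforcing, Lemma 2(ii) gives $\delta V_{x^*}(\alpha_1)>g$. This strict inequality then holds for some iterate $F^t(0)$, which is a subsolution. By Lemma 2(i), any such subsolution makes $\boldsymbol p$ cooperation enforcing. The three statements are therefore equivalent.

For $\ell\ge3$, both $C^*_\ell$ and $D^*_\ell$ are at least $3\rho-1>\rho>g/\delta$. So $\delta V_{x^*}(\alpha_1)>g$ needs to be checked only on lines $0$, $1$ and $2$, which gives (4). ∎

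The recovery costs do not depend on $p_{c,n-2}$, and $D^*_2\ge B_2>g/\delta$. The two inequalities in (4) thus amount to a single upper threshold on $p_{c,n-2}$. The condition on subsolutions is a system of $O(n^2)$ linear inequalities in $2n$ unknowns. For rational data, linear programming decides it in polynomial time.

For three undiscounted players the recovery costs can be written out.

**Corollary 1.1.** *Let $n=3$, $\delta=1$, $3/2<r<3$ and $p_{d,0}>0$. Drop the index $2$ from $A_2,B_2,\alpha_2,\beta_2,\gamma_2$, and omit below any entry that contains a zero denominator. Put*
$$M=\min_{\ell\in\{0,1\}}\min\left\{\frac{B_\ell}{\beta_\ell},\ \frac{B_\ell+\beta_\ell A+\gamma_\ell B}{1-\beta_\ell\alpha-\gamma_\ell\gamma},\ \frac{B_\ell+A+\gamma_\ell B/\beta}{1-\alpha},\ \frac{B_\ell+B+\beta_\ell A/\alpha}{\beta}\right\},$$
$$C=\min\{A+\alpha M,\ B+\gamma M+A/\alpha\},\qquad D=\min\{B+\gamma M,\ A+\alpha M+B/\beta\}.$$
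*A strategy with (a) and (b) is cooperation enforcing if and only if $\alpha_1M>g$ and $(1-\alpha_1)C+\alpha_1D>g$.*

*Proof.* Every subsolution has $V_x(y)\le yD_1$. If $\beta_1>0$, this gives $D_1\le b/\beta_1$. Otherwise $D_1\le b+D_2\le b+B+\gamma D_1$, so $D_1\le(b+B)/\beta$. Each component other than $C_0,C_1$ is at most its stage cost plus $D_1$. Hence $x^*$ is finite.

We show that $M=\min\{D_0^*,D_1^*\}$, $C=C_2^*$ and $D=D_2^*$ obey the stated formulas. The fixed point equations for $C$ and $D$ rearrange to
$$C=\min\{A+\alpha M,\ D+A/\alpha\},\qquad D=\min\{B+\gamma M,\ C+B/\beta\}.$$
The two second entries cannot both be attained. Substitution therefore gives the stated formulas for $C$ and $D$. It also shows that $(C,D)$ equals one of the following pairs and is coordinatewise at most each of them:
$$(A+\alpha M,\ B+\gamma M),\qquad(A+\alpha M,\ A+\alpha M+B/\beta),\qquad(B+\gamma M+A/\alpha,\ B+\gamma M).$$

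Insert these pairs into
$$M=\min_{\ell\in\{0,1\}}\big(B_\ell+\min\{\gamma_\ell M,\ \beta_\ell C+\gamma_\ell D\}\big).$$
This expresses $M$ as a minimum of terms $u+sM$ with $u>0$ and $0\le s\le1$. So $M$ is the least of the ratios $u/(1-s)$ with $s<1$, which are the listed ones. Now apply Theorem 1. ∎

The remaining case $p_{d,0}=0$ is covered by Corollary 2.1 below.

As a case study, take $n=3$, $r=2$ and $\delta=1$, the game simulated by Li and Hao. Let $p_{c,2}=p_{d,0}=1$ and $p_{c,0}=p_{d,1}=p_{d,2}=0$. Then $M=C=4/3$ and $D=1$. The strategy enforces cooperation exactly when $p_{c,1}<3/4$, whereas (3) requires $p_{c,1}<2/3$. The reason for the difference is that the opponents lose one stage in discovering that punishment has begun.

Each inequality in (3) bounds one component $p_{d,k}$ in terms of $p_{c,n-2}$. We next find the sharp bounds of this form for every $n$. For $\alpha_1>0$, define
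$$\lambda=\frac{g}{\delta\alpha_1},\qquad \kappa_\ell=\lambda(1-\delta\gamma_\ell).$$
When $\delta=1$, the constraints (3) read $\kappa_\ell<B_\ell$. For $\ell\ge2$ and $\lambda>b$, define also
$$E_\ell(\lambda)=\big(b-(1-\delta)\lambda\big)\Big(1+\frac{A_\ell}{\lambda-b}\Big).$$

**Theorem 2.** *Let $r>n/(1+\delta)$, and consider memory-one strategies with (a) and (b).*

*(i) If $\alpha_1>0$ and $\kappa_\ell<B_\ell$ for all $\ell$, then $\boldsymbol p$ is cooperation enforcing.*

*(ii) If $\boldsymbol p$ is cooperation enforcing, then $\alpha_1>0$, $\kappa_0<B_0$ and $\kappa_1<B_1$. If moreover $\lambda>b$, then*
$$\kappa_\ell<B_\ell+E_\ell(\lambda)\qquad(2\le\ell\le n-1). \tag{5}$$

*(iii) The bounds (5) are simultaneously sharp. Let $\alpha_1\in(0,1]$ satisfy $(1-\delta)\lambda<b<\lambda$, and let $\beta_2,\dots,\beta_{n-1}\in[0,1]$ satisfy $b\le\kappa_\ell<B_\ell+E_\ell(\lambda)$. Then the other components can be chosen so that $\boldsymbol p$ is cooperation enforcing.*

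The restrictions on $\lambda$ lose nothing. The inequality $(1-\delta)\lambda<b$ follows from $\kappa_1<B_1$. If $\lambda\le b$, then $\kappa_\ell<B_\ell$ holds automatically for $\ell\ge2$.

*Proof.* (i) Choose $M>\lambda$ with $M(1-\delta\gamma_\ell)\le B_\ell$ for all $\ell$. Put $C_\ell=0$ and $D_\ell=M$ for all $\ell$. Then $V_x(y)=My$, the vector $x$ is a subsolution, and $\delta V_x(\alpha_1)>g$.

(ii) By Theorem 1, some subsolution has $\delta V_x(\alpha_1)>g$. Since $V_x(0)=0$, we have $\alpha_1>0$. For $\ell\in\{0,1\}$, the bound $V_x(y)\le yD_\ell$ gives $D_\ell>\lambda$ and $D_\ell(1-\delta\gamma_\ell)\le B_\ell$. Hence $\kappa_\ell\le(\lambda/D_\ell)B_\ell<B_\ell$.

Now let $\lambda>b$ and $\ell\ge2$. Multiply $x$ by $\lambda/D_1<1$. Then $D_1=\lambda$, and $x\le F(x)$ holds strictly in all components except $C_0,C_1$. Let $W=V_x(\bar y)$ be the maximum of $V_x$ on $[0,1]$. The inequality for $D_1$ gives
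$$W\le\lambda\bar y\le\lambda<b+\delta W .$$
With $w=(\lambda-b)/\delta>0$, it follows that
$$W>w,\qquad \bar y>w/\lambda,\qquad (1-\delta)W<b\le A_\ell. \tag{6}$$

Evaluating line $\ell$ at $\bar y$, we obtain
$$W\le(1-\bar y)C_\ell+\bar yD_\ell<(1-\bar y)(A_\ell+\delta W)+\bar y(B_\ell+\delta\gamma_\ell\lambda).$$
Thus $B_\ell+\delta\gamma_\ell\lambda>\varphi(W,\bar y)$, where
$$\varphi(W,y)=\frac{W-(1-y)(A_\ell+\delta W)}{y}=A_\ell+\delta W-\frac{A_\ell-(1-\delta)W}{y}.$$
The function $\varphi$ increases in its first argument. By (6), at the present value of $W$ it also increases in the second. Therefore
$$\varphi(W,\bar y)\ge\varphi(W,w/\lambda)\ge\varphi(w,w/\lambda)=\lambda-E_\ell(\lambda), \tag{7}$$
where the equality uses $\lambda/w-1=(b-(1-\delta)\lambda)/(\lambda-b)$. This proves (5).

(iii) Choose $M>\lambda$ so close to $\lambda$ that $(1-\delta)M<b$ and $M(1-\delta\gamma_\ell)<B_\ell+E_\ell(M)$ for all $\ell\ge2$. Let $\bar y=(M-b)/(\delta M)\in(0,1)$. For $\ell\ge2$, the assumption $\kappa_\ell\ge b$ gives $\gamma_\ell\le(\lambda-b)/(\delta\lambda)<\bar y$. Complete the strategy by
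$$\gamma_0=\gamma_1=\alpha_2=\dots=\alpha_{n-1}=\bar y .$$
Define $x$ by $C_0=C_1=0$, $D_0=D_1=M$ and
$$C_\ell=A_\ell+\delta M\bar y,\qquad D_\ell=B_\ell+\delta M\gamma_\ell\qquad(\ell\ge2).$$

Let $\ell\ge2$. The equality in (7), with $M$ for $\lambda$, gives $D_\ell>M-E_\ell(M)=\varphi(M\bar y,\bar y)$. This says that line $\ell$ exceeds $My$ at $y=\bar y$. It also does so at $y=0$. Hence $V_x(y)=My$ on $[0,\bar y]$, and this interval contains every argument used by $F$. Since $M=B_1+\delta M\bar y\le B_0+\delta M\bar y$, the vector $x$ is a subsolution.

Finally, lines $0$ and $1$ take the value $M\alpha_1>g/\delta$ at $\alpha_1$. For $\ell\ge2$ we have $C_\ell\ge M>\lambda\ge g/\delta$ and $D_\ell\ge B_2>g/\delta$. So $\delta V_x(\alpha_1)>g$, and Lemma 2(i) applies. ∎

**Corollary 2.1.** *(1) Let $r>n/(1+\delta)$, and let $\boldsymbol p$ satisfy (a), (b) and $\beta_\ell\le\max\{\beta_0,\beta_1\}$ for all $\ell\ge2$. Then $\boldsymbol p$ is cooperation enforcing if and only if $\alpha_1>0$, $\kappa_0<B_0$ and $\kappa_1<B_1$.*

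*(2) Let $\delta=1$, $n\ge3$ and $n/2<r<n$. The cooperation enforcing strategies that violate (3) have positive volume in the cube $[0,1]^{2n-1}$ of free components.*

*Proof.* (1) Necessity is Theorem 2(ii). Conversely, the stated constraints give $\kappa_\ell\le\max\{\kappa_0,\kappa_1\}<\rho<B_\ell$ for $\ell\ge2$, so Theorem 2(i) applies.

(2) Take $\alpha_1$ so small that $\lambda>B_2$. Choose $B_2<\kappa_2<\min\{\lambda,B_2+E_2(\lambda)\}$, and $\kappa_\ell=b$ for $\ell\ge3$. Theorem 2(iii) gives an enforcing strategy with $\kappa_2>B_2$. After its subsolution is multiplied by a factor slightly below $1$, all inequalities that involve $\boldsymbol p$ are strict. They therefore hold for all nearby strategies. ∎

Part (1) covers every strategy in which $p_{d,k}$ is nondecreasing in $k$. One might hope for a similarly short list in general. The next theorem rules this out, which explains why Theorem 1 uses auxiliary quantities.

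**Theorem 3.** *Fix $\delta=1$, $n\ge3$ and $n/2<r<n$. Consider the strategies with (a) and (b) whose $2n-1$ free components lie in $(0,1)$. Suppose that the signs of nonzero real polynomials $f_1,\dots,f_N$ in these components determine whether a strategy is cooperation enforcing. Then*
$$\deg f_1+\dots+\deg f_N\ge(n-2)!\,.$$

*Proof.* We show that the threshold for $\alpha_1$ agrees, on open sets, with $(n-2)!$ different rational functions. Write
$$z=(\alpha_2,\dots,\alpha_{n-1},\gamma_0,\dots,\gamma_{n-1})\in(0,1)^{2n-2}.$$
Passing from $\boldsymbol p$ to $(\alpha_1,z)$ preserves degrees.

Let $\sigma=(\ell_1,\dots,\ell_{n-2})$ be an ordering of $\{2,\dots,n-1\}$, and put $\ell_{n-1}=1$. It defines a policy for the opponents. They play $\ell_1$ after $d_1$, play $\ell_{s+1}$ after $c_{\ell_s}$ for $1\le s\le n-2$, and play $1$ after every $d_\ell$ with $\ell\ne1$. The process stops at $c_0$ or $c_1$.

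Let $Q_\sigma$ be the transition matrix among the other states, and let $\boldsymbol L$ be their vector of stage costs. Each of these states leads to $c_1$ with positive probability. So the expected total costs
$$x^\sigma(z)=(I-Q_\sigma)^{-1}\boldsymbol L$$
are positive, continuous, rational functions of $z$. We extend $x^\sigma$ by $C_0=C_1=0$, and write $M_\sigma(z)$ for its $d_1$ component.

*Step 1: each policy is uniquely optimal at some point $z_\sigma$.* Choose $w>0$ so large that $w-bA_{n-1}/w>B_{n-1}$, and let $\bar y=w/(w+b)$. For parameters $(\eta,M)$ near $(0,w+b)$ and $u$ in a bounded range, define
$$\Lambda_u(y)=My+u\Big(1-\frac y{\bar y}\Big)+\eta u^2y,\qquad y(u)=\Big(\frac1{\bar y}-2\eta u\Big)^{-1},\qquad G(u)=\Lambda_u(y(u)).$$
Since $1-y(u)/\bar y=-2\eta u\,y(u)$, we have
$$\Lambda_{u'}(y(u))=G(u)+\eta\,y(u)\,(u'-u)^2. \tag{8}$$

Put $C_0=C_1=0$. For $s=n-2,\dots,1$ in turn, put
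$$\alpha_{\ell_s}=y(C_{\ell_{s+1}}),\qquad C_{\ell_s}=A_{\ell_s}+G(C_{\ell_{s+1}}).$$
Then put
$$\gamma_0=\bar y=y(0),\qquad D_0=B_0+M\bar y,\qquad\gamma_1=y(C_{\ell_1}),\qquad D_1=M,$$
$$D_\ell=\Lambda_{C_\ell}(1),\qquad\gamma_\ell=(D_\ell-B_\ell)/M\qquad(\ell\ge2).$$
This defines a point $z$ and a vector $x$, whose line $\ell$ is $\Lambda_{C_\ell}$ for each $\ell\ge1$.

All these quantities are continuous in $(\eta,M)$. At $(0,w+b)$ we have $y(u)\equiv\bar y$, and for $\ell\ge2$ we have $C_\ell=A_\ell+w$ and $D_\ell=w-bA_\ell/w$. Hence the following properties hold near that point:

- $z$ lies in the open cube, and $\gamma_\ell<\bar y$ for $\ell\ge2$;
- $C_1,\dots,C_{n-1}$ are distinct;
- $D_0>D_1>g$, and $C_\ell,D_\ell>g$ for $\ell\ge2$.

At $\eta=0$, the quantity $M-b-G(C_{\ell_1})$ equals $M(1-\bar y)-b$, which changes sign at $M=w+b$. By the intermediate value theorem, there are pairs $(\eta,M)$ with $\eta>0$, arbitrarily close to $(0,w+b)$, for which $M=b+G(C_{\ell_1})$. Fix one with the three properties, and call the resulting point $z_\sigma$.

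Line $0$ lies strictly above line $1$ for $y>0$. By (8), the line prescribed by $\sigma$ is thus the unique minimizer in $V_x$ at $\gamma_0$, at $\gamma_1$ and at each $\alpha_\ell$ with $\ell\ge2$. At $\gamma_\ell$ with $\ell\ge2$, line $1$ is the unique minimizer, because $\Lambda_u(y)>My$ for $u>0$ and $0<y<\bar y$. The definitions now give $x=F(x)$ and $x=x^\sigma(z_\sigma)$.

*Step 2: each policy supplies a root.* By continuity, the unique minimizers and the third property persist for $x^\sigma(z)$ when $z$ is near $z_\sigma$. So $x^\sigma(z)$ remains a finite fixed point of $F$. By the two parts of Lemma 2, the strategy $(\alpha_1,z)$ is then cooperation enforcing exactly when $\alpha_1>g/M_\sigma(z)$. This threshold lies in $(0,1)$.

The product $f=f_1\cdots f_N$ must vanish at $(g/M_\sigma(z),z)$, since otherwise all signs would be constant near that point. A rational function that vanishes on an open set vanishes identically. Hence $g/M_\sigma$ is a root of $f$, viewed as a nonzero polynomial in $\alpha_1$ over the field $\mathbb R(z)$.

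*Step 3: the roots are distinct.* Let $\tau\ne\sigma$, and work at $z_\sigma$. By Step 1, the vector $e=\boldsymbol L+Q_\tau x^\sigma-x^\sigma$ is nonnegative, and it is positive wherever the two policies differ. Also
$$x^\tau-x^\sigma=\sum_{t\ge0}Q_\tau^te .$$
Let $s$ be the first position at which the orderings differ. The policies differ at $d_1$ if $s=1$, and at $c_{\ell_{s-1}}$ otherwise. Starting from $d_1$, policy $\tau$ visits that state with positive probability. Thus $M_\tau(z_\sigma)>M_\sigma(z_\sigma)$.

It follows that $f$ has $(n-2)!$ distinct roots in $\mathbb R(z)$, so its degree is at least $(n-2)!$. ∎

## Cooperation Enforcement by Alliances

When $r\le n/(1+\delta)$, no single player can enforce cooperation. We now show that several players can do so whenever Proposition 1 permits. They need no communication or shared randomness, and their strategies may differ. The proof adds up one copy of Akin's relation for each member, an idea used for zero-determinant alliances by Hilbe et al. (2014). Their relations concern the mean payoff of the outsiders, whereas we bound each outsider separately.

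**Theorem 4.** *Let $1\le m\le n-1$, $1<r<n$ and $\delta\in(0,1]$. A cooperation enforcing alliance of size $m$ exists if and only if $r>n/(1+\delta m)$. In that case, $m$ players form such an alliance whenever each of them cooperates in the first stage and her own memory-one strategy satisfies*
$$\left\{\begin{aligned}
&p_{c,n-1}=1,\\
&\alpha_\ell\ge\alpha_1>0 &&(1\le\ell\le m),\\
&\kappa_0<m-g,\\
&\kappa_\ell<B_{\max\{\ell,m\}} &&(1\le\ell\le n-1).
\end{aligned}\right. \tag{9}$$

For $m=1$ and $\delta=1$, these are exactly the constraints of Li and Hao.

*Proof.* We first show that (9) suffices. Use a superscript $i$ for the quantities of member $i$. Choose $M^i>\lambda^i$ so close to $\lambda^i$ that $K^i_\ell=M^i(1-\delta\gamma^i_\ell)$ obeys the same strict bounds as $\kappa^i_\ell$. Then $\delta M^i\alpha^i_\ell>g$ for $1\le\ell\le m$.

Consider an outcome $\boldsymbol o$ with $q$ defectors, and let $Z$ be the set of defecting members. Put $h(\boldsymbol o)=\frac1m\sum_{i\in Z}M^i$. For an opponent $j$, the left side of (1) equals
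$$\Delta=L_j(\boldsymbol o)+\frac1m\sum_{i\notin Z}\delta M^i\alpha^i_q-\frac1m\sum_{i\in Z}K^i_{q-1},$$
where the sums run over members. If $q=0$, then $\Delta=0$. There are four other cases.

- If $q=1$ and $Z=\emptyset$, then $\Delta>-g+g=0$.
- If $q=|Z|=1$, then $L_j=\rho$ and $\Delta>\rho+\frac{(m-1)g}{m}-\frac{m-g}m=0$.
- If $2\le q\le m$, then $K^i_{q-1}<B_m=m\rho-g$, so $\Delta>L_j+g-\rho|Z|$. When $j$ cooperates, $L_j=\rho q\ge\rho|Z|$. When $j$ defects, $L_j+g=\rho(q-1)\ge\rho|Z|$. Either way $\Delta>0$.
- If $q\ge m+1$, then $L_j\ge B_{q-1}>K^i_{q-1}\ge0$ for every member $i$. Since $|Z|\le m$, again $\Delta>0$.

There are finitely many outcomes and opponents, so (1) holds with a common $\varepsilon>0$. Lemma 1 gives (c).

For existence, take Grim Trigger, which has $\alpha_\ell=1$ for $\ell\ge1$ and $\beta_\ell=0$ for all $\ell$. Its values are $\kappa_\ell=g/\delta-g$. The smallest upper bound in (9) is $B_m=m\rho-g$, so (9) holds when $\delta m\rho>g$. Proposition 1 gives the converse. ∎

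Without discounting, the smallest enforcing alliance therefore has exactly $\lfloor n/r\rfloor$ members, for every $1<r<n$. For example, three players suffice in any larger group with $r>n/4$. Since the bounds on $\kappa_\ell$ are strict, (9) also admits forgiving members, with every $\beta_\ell>0$.

For $m\ge2$ we do not claim that all of (9) is necessary. Its central bound, however, cannot be relaxed.

**Proposition 2.** *Suppose that the $m$ members of a cooperation enforcing alliance use one strategy, with $\alpha_\ell=\alpha_1>0$ and $\beta_\ell=\beta_1$ for $1\le\ell\le m$. Then $\kappa_1<B_m$.*

*Proof.* Let $j$ always defect and any other opponents always cooperate. Each member then sees between $1$ and $m$ defecting co-players in every stage. She starts by cooperating, so her defection frequency $y$ under a limit distribution satisfies $y=\delta(\alpha_1(1-y)+\gamma_1y)$. Hence $y=g/(g+\kappa_1)$. Condition (c) requires $R-\pi_j=m\rho y-g>0$, which is $\kappa_1<m\rho-g=B_m$. ∎

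## Enforcement against Learning and Collusive Opponents

Definition 2 concerns limit payoffs, while learning agents are usually judged over a finite horizon. The characterization shows that every enforcing strategy also gives a finite-horizon guarantee. For a nonempty coalition $J$ of opponents, let $\operatorname{Reg}_J(T)$ be $TR$ minus the average, over $J$, of the expected total payoff in the first $T$ stages.

**Proposition 3.** *Let $\delta=1$. Fix any cooperation enforcing memory-one strategy, or any alliance that satisfies (a) and (9). There are constants $\varepsilon>0$ and $H<\infty$ such that, for every behavior of the opponents, every $J$ and every $T$,*
$$\mathbb E\,\#\{t\le T:\boldsymbol o(t)\ne c^n\}\ \le\ \frac{\operatorname{Reg}_J(T)+H}{\varepsilon}.$$

*Proof.* For one player, Theorem 1 and Lemma 2(i) provide $h$ and $\varepsilon$ satisfying (1) for all opponents. For an alliance, the proof of Theorem 4 provides them. Put $H=\max h$ and average (2) over $j\in J$. ∎

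Thus no coalition gains more than $H$ per member in expectation, however long it plays and however it adapts. If some coalition learns to achieve regret $o(T)$, the expected share of stages with any defection tends to zero. We make no claim that independent learners achieve such regret.

## Conclusions and Future Work

We have determined which memory-one strategies, based on the number of cooperators, allow one player to enforce cooperation in the repeated PGG. The answer is a threshold set by the opponents' cost of recovering from punishment. It can be checked efficiently and yields sharp explicit bounds, although in large undiscounted games it has no description by polynomials of small total degree. Alliances extend enforcement to the exact range $r>n/(1+\delta m)$.

A natural next step is an equally explicit characterization for alliances, where several different outcomes can be profitable for a free rider. Games with implementation errors and games with more than two contribution levels also remain to be treated in this way.

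## References

Akin, E. 2016. The iterated Prisoner's Dilemma: good strategies and their dynamics. In *Ergodic Theory: Advances in Dynamical Systems*, 77–107. De Gruyter.

Bertsekas, D. P., and Tsitsiklis, J. N. 1991. An analysis of stochastic shortest path problems. *Mathematics of Operations Research* 16(3):580–595.

Govaert, A., and Cao, M. 2019. Zero-determinant strategies in repeated multiplayer social dilemmas with discounted payoffs. arXiv:1910.07858.

Hardin, G. 1968. The tragedy of the commons. *Science* 162:1243–1248.

Hilbe, C.; Traulsen, A.; and Sigmund, K. 2015. Partners or rivals? Strategies for the iterated prisoner's dilemma. *Games and Economic Behavior* 92:41–52.

Hilbe, C.; Traulsen, A.; Wu, B.; and Nowak, M. A. 2014. Zero-determinant alliances in multiplayer social dilemmas. arXiv:1404.2886.

Li, K., and Hao, D. 2019. Cooperation enforcement and collusion resistance in repeated public goods games. In *Proceedings of the AAAI Conference on Artificial Intelligence* 33. arXiv:1811.06126.

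Murase, Y., and Baek, S. K. 2021. Friendly-rivalry solution to the iterated $n$-person public-goods game. *PLoS Computational Biology* 17(1). arXiv:2008.00243.

Press, W. H., and Dyson, F. J. 2012. Iterated Prisoner's Dilemma contains strategies that dominate any evolutionary opponent. *Proceedings of the National Academy of Sciences* 109:10409–10413.

Puterman, M. L. 1994. *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley.

Stewart, A. J., and Plotkin, J. B. 2016. Small groups and long memories promote cooperation. *Scientific Reports* 6:26889.

Tan, R.; Su, Q.; Wu, B.; and Wang, L. 2021. Payoff control in repeated games. arXiv:2108.12644.

Ueda, M. 2026. Performance of zero-determinant strategies in repeated games without discounting. arXiv:2610.02645.
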